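\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\large \bf Comparison of power normings for sums of nonsymmetric\\ Banach space valued random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Fix $\beta>0$ and $\kappa>1$, and put $a_n=n^{\beta}$ and $b_n=n^{\kappa\beta}$. For independent random variables $V_i$ in a real separable Banach space $\B$, put $T_i=\|V_i\|^{1/\kappa}V_i/\|V_i\|$. If the $V_i$ are symmetric and summands of norm larger than $b_n$ are negligible, an inequality of Li, Liang, and Rosalsky controls $\sum_{i\le n}V_i/b_n$ by $\sum_{i\le n}T_i/a_n$ in every $\B$. We keep the restriction on large summands, drop symmetry, center both sums, and determine when the comparison survives. For arrays with i.i.d. rows, the weak law of large numbers always passes from the $T$'s to the $V$'s if and only if $\B$ has equal-norm cotype $2\kappa$ and, with Rademacher signs $R_i$,
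\[
\sup\Big\{\sum_i\big(\|x+h_i\|-1\big)^2:~\|x\|=1,~\E\Big\|\sum_iR_ih_i\Big\|^2\le1\Big\}<\infty.
\]
The corresponding variance inequality for i.i.d. summands characterizes cotype 2. For independent sequences, the comparison of weak laws characterizes Hilbert space up to isomorphism, and that of strong laws characterizes finite dimension. As an application, the weak law comparison for i.i.d. rows holds in $L_{p_1}(L_{p_2}(\cdots L_{p_k}))$ exactly when $p_j\le2p_i$ for all $0\le i<j\le k$, where $p_0=\kappa$. Otherwise it fails in every equivalent norm.

\vskip 0.3cm

\noindent {\bf Running Head}: Comparison without symmetry

\section{Introduction and the main results}

The following notation is used throughout. The space $(\B,\|\cdot\|)$ is a nonzero real separable Banach space. The $R_i$ are independent random signs, each equal to $\pm1$ with probability $1/2$ and independent of any random variables that they multiply. A prime denotes an independent copy. For a $\B$-valued random variable $Z$ and a finite family $h=(h_i)$ in $\B$, write
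\[
\|Z\|_2=\big(\E\|Z\|^2\big)^{1/2},\qquad D(Z)=\|Z-\E Z\|_2,\qquad \rho(h)=\Big\|\sum_iR_ih_i\Big\|_2.
\]
For $2\le q<\infty$, the space has {\it cotype $q$} if $(\sum_i\|h_i\|^q)^{1/q}\le C\rho(h)$ for some $C$ and all $h$. It has {\it equal-norm cotype $q$} if this holds for families of unit vectors, and {\it type 2} if $\rho(h)\le C(\sum_i\|h_i\|^2)^{1/2}$ for all $h$. For $q>2$, equal-norm cotype $q$ is strictly weaker than cotype $q$ (Tzafriri (1979)). We call a sequence $\{Z_n;~n\ge1\}$ {\it asymptotically constant} in probability (or almost surely) if $Z_n-c_n\to0$ in that sense for some nonrandom $c_n\in\B$.

The contraction principle of Kahane (see Ledoux and Talagrand (1991, Theorem 4.4)) is the basic tool for comparing sums of independent symmetric random vectors. Li, Liang, and Rosalsky (2017) used it to compare two normings; see also Li and Liang (2015). They take continuous increasing functions $\varphi,\psi$ from $[0,\infty)$ onto itself with $\psi/\varphi$ nondecreasing, and set $a_n=\varphi(n)$, $b_n=\psi(n)$, and $T_i=\varphi(\psi^{-1}(\|V_i\|))V_i/\|V_i\|$. For independent symmetric $V_i$, they prove that
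\begin{equation}\label{LLR}
\PP\Big(\Big\|\sum_{i=1}^nV_i\Big\|>tb_n\Big)\le4\,\PP\Big(\Big\|\sum_{i=1}^nT_i\Big\|>ta_n\Big)+\sum_{i=1}^n\PP(\|V_i\|>b_n),\qquad t\ge0.
\end{equation}
Nothing is required of $\B$. In their application to the weak law of large numbers (WLLN), a nonsymmetric variable is symmetrized before it is transformed, so a nonsymmetric sum is never compared with the sum of its own transforms.

We ask whether that comparison can be made. Centering is unavoidable, since even on the line $T_i$ may have mean zero while $V_i$ does not. The question is therefore this: {\it if $\sum_{i\le n}T_i/a_n$ is concentrated near some point, must $\sum_{i\le n}V_i/b_n$ also be concentrated near some point?}

We answer it for power normings, which include every pair of distinct Marcinkiewicz--Zygmund normings. From now on $\beta>0$ and $\kappa>1$ are fixed, and
\[
a_n=n^{\beta},\qquad b_n=a_n^{\kappa},\qquad \theta=\kappa-1,\qquad G(x)=\|x\|^{\theta}x.
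\]
Variables $V$ and $T$ with the same subscripts are always related by $V=G(T)$. This is the relation in (\ref{LLR}) for $\varphi(t)=t^\beta$ and $\psi(t)=t^{\kappa\beta}$. Note that $V/b_n=G(T/a_n)$, and that $\|V\|\le b_n$ if and only if $\|T\|\le a_n$.

For independent and identically distributed (i.i.d.) summands, the answer involves a condition on the norm itself. We say that $\B$ has {\it property} (N) if
\begin{equation}\label{N}
\Lambda^2:=\sup\Big\{\sum_i\big(\|x+h_i\|-1\big)^2:~\|x\|=1,~\rho(h)\le1\Big\}<\infty.
\end{equation}
Cotype 2 implies (N) by the triangle inequality. We shall see that $L_p$ has (N) for every $1\le p<\infty$.

\begin{theorem}\label{T1}
The following three statements are equivalent.

{\bf (i)}~~For every array $\{V_{n,i};~1\le i\le n,~n\ge1\}$ of $\B$-valued random variables that are i.i.d. within each row and satisfy $n\PP(\|V_{n,1}\|>b_n)\to0$, if $\sum_{i=1}^nT_{n,i}/a_n$ is asymptotically constant in probability, then so is $\sum_{i=1}^nV_{n,i}/b_n$.

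{\bf (ii)}~~There is a constant $K$ such that, for all $n$ and all i.i.d. $V_1,\dots,V_n$ with $\|V_i\|\le b_n$,
\[
D\Big(\frac1{b_n}\sum_{i=1}^nV_i\Big)\le K(\sigma+\sigma^{\kappa}),\qquad\mbox{where}\quad \sigma=D\Big(\frac1{a_n}\sum_{i=1}^nT_i\Big).
\]

{\bf (iii)}~~$\B$ has equal-norm cotype $2\kappa$ and property {\rm (N)}.
\end{theorem}

Stronger forms of the comparison single out three smaller classes of spaces. First we remove the term $\sigma^\kappa$.

\begin{theorem}\label{T2}
The space $\B$ has cotype 2 if and only if there is a constant $K$ such that, for all $n$ and all i.i.d. $V_1,\dots,V_n$ with $\|V_i\|\le b_n$,
\begin{equation}\label{lin}
D\Big(\frac1{b_n}\sum_{i=1}^nV_i\Big)\le K\,D\Big(\frac1{a_n}\sum_{i=1}^nT_i\Big).
\end{equation}
\end{theorem}

Next we allow the summands to have different distributions.

\begin{theorem}\label{T3}
The following three statements are equivalent.

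{\bf (i)}~~For every independent $\B$-valued sequence $\{V_i;~i\ge1\}$ with $\sum_{i=1}^n\PP(\|V_i\|>b_n)\to0$, if $\sum_{i=1}^nT_i/a_n$ is asymptotically constant in probability, then so is $\sum_{i=1}^nV_i/b_n$.

{\bf (ii)}~~For some $K$, (\ref{lin}) holds for all $n$ and all independent $V_1,\dots,V_n$ with $\|V_i\|\le b_n$.

{\bf (iii)}~~$\B$ is isomorphic to a Hilbert space.
\end{theorem}

Finally we consider the strong law and the centered form of (\ref{LLR}) itself. Put
\[
Q(Z,t)=\inf_{c\in\B}\PP(\|Z-c\|>t).
\]

\begin{theorem}\label{T4}
The following four statements are equivalent.

{\bf (i)}~~For every independent $\B$-valued sequence $\{V_i;~i\ge1\}$ with $\sum_{i=1}^\infty\PP(\|V_i\|>b_i)<\infty$, if $\sum_{i=1}^nT_i/a_n$ is asymptotically constant almost surely, then so is $\sum_{i=1}^nV_i/b_n$.

{\bf (ii)}~~There is a constant $K$ such that, for all $n$, all $t\ge0$, and all independent $V_1,\dots,V_n$,
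\begin{equation}\label{tail}
Q\Big(\sum_{i=1}^nV_i,\,Ktb_n\Big)\le K\,Q\Big(\sum_{i=1}^nT_i,\,ta_n\Big)+K\sum_{i=1}^n\PP(\|V_i\|>b_n).
\end{equation}

{\bf (iii)}~~Statement {\bf (ii)} holds for i.i.d. $V_1,\dots,V_n$.

{\bf (iv)}~~$\B$ is finite dimensional.
\end{theorem}

\begin{remark}
Apart from (\ref{LLR}), the closest work that we know is that of van Neerven and Veraar (2005). They prove that $\B$ is isomorphic to a Hilbert space if and only if $\rho((F(h_i)))\le K\|F\|_{\rm Lip}\,\rho(h)$ for all $h$ and all Lipschitz $F:\B\to\B$ with $F(0)=0$. They obtain cotype 2 by testing with the norm, and type 2 by building a new map $F$ for each family of vectors. Proposition 1.13 of Arendt and Bu (2002) is a related result for families of linear operators. We follow the same route to Hilbert space, through the theorem of Kwapie\'n (1972). Here, however, there is only the one map $G$, and on the unit ball it satisfies $\rho((G(h_i)))\le\rho(h)$ in every space. All of the geometry enters through the centering. A deterministic relative is the theorem of de Figueiredo and Karlovitz (1967): in dimension at least three, the radial retraction onto the unit ball is nonexpansive only for inner product norms. We know of no earlier counterpart of Theorem \ref{T1}.
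\end{remark}

Section 2 contains the proof of Theorem \ref{T1}, and Section 3 the proofs of Theorems \ref{T2}--\ref{T4}. In Section 4 we apply Theorem \ref{T1} to mixed norm spaces and study the effect of renorming.

\section{Proof of Theorem 1.1}

The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on the space and on the fixed exponents, but not on $n$, the vectors, or the distributions. The first lemma collects known inequalities; see Ledoux and Talagrand (1991, Theorems 4.4 and 4.7, and Propositions 2.3, 6.8, and 9.14).

\begin{lemma}\label{known}
{\bf (i)}~~{\rm (Contraction.)} If $|\alpha_i|\le1$, then $\rho((\alpha_ih_i))\le\rho(h)$ and
\[
\PP\Big(\Big\|\sum_i\alpha_iR_ih_i\Big\|>t\Big)\le2\,\PP\Big(\Big\|\sum_iR_ih_i\Big\|>t\Big),\qquad t\ge0.
\]

{\bf (ii)}~~{\rm (Kahane.)} For $1\le q<\infty$, $c_q\rho(h)^q\le\E\|\sum_iR_ih_i\|^q\le C_q\rho(h)^q$.

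{\bf (iii)}~~{\rm (L\'evy.)} If $Z=Y_1+\dots+Y_n$ with $Y_i$ independent and symmetric, then $\PP(\max_i\|Y_i\|>t)$ and $\PP(\max_k\|\sum_{i\le k}Y_i\|>t)$ are at most $2\PP(\|Z\|>t)$.

{\bf (iv)}~~{\rm (Hoffmann-J{\o}rgensen.)} For such $Z$ and $1\le q<\infty$,
\[
\E\|Z\|^q\le C_q\big(\E\max_i\|Y_i\|^q+t_0^q\big),\qquad t_0=\inf\big\{t>0:~\PP(\|Z\|>t)\le(8\cdot3^q)^{-1}\big\}.
\]

{\bf (v)}~~{\rm (Maurey and Pisier (1976).)} If $\B$ has cotype $q$ for some $q<\infty$, and the $\xi_j$ are i.i.d. symmetric real random variables with all moments finite, then $\|\sum_j\xi_jh_j\|_2\le C\rho(h)$, where $C$ depends only on $\B$ and the law of $\xi_1$.
\end{lemma}

We record two standard consequences. For independent bounded $U_i$, comparison with $\sum_i(U_i-U_i')$ gives
\begin{equation}\label{sym}
D\Big(\sum_iU_i\Big)\le2\Big\|\sum_iR_iU_i\Big\|_2,\qquad \Big\|\sum_iR_i(U_i-\E U_i)\Big\|_2\le2D\Big(\sum_iU_i\Big).
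\end{equation}
If $\B$ has equal-norm cotype $q$, then contraction gives
\begin{equation}\label{count}
\#\{i:~\|h_i\|\ge t\}\le C\big(\rho(h)/t\big)^q,\qquad t>0.
\end{equation}
In that case the $k$th largest of the $\|h_i\|$ is at most $Ck^{-1/q}\rho(h)$, so $\B$ has cotype $\tilde q$ for every $\tilde q>q$. Inequality (\ref{count}) also shows that equal-norm cotype $q$ is preserved by equivalent renorming.

The next lemma is also standard; compare the proof of Theorem 3.1 of Li and Liang (2015).

\begin{lemma}\label{const}
For each $n$, let $S_n$ be a finite sum of independent random variables $X_{n,i}$ with $\|X_{n,i}\|\le1$. Then $S_n$ is asymptotically constant in probability if and only if $D(S_n)\to0$.
\end{lemma}

\noindent {\it Proof}~~Sufficiency is Chebyshev's inequality. Conversely, if $S_n$ is asymptotically constant, then $S_n-S_n'\to0$ in probability. By L\'evy's inequality and bounded convergence, $\E\max_i\|X_{n,i}-X_{n,i}'\|^2\to0$. Lemma \ref{known} (iv) now gives $D(S_n)\le\|S_n-S_n'\|_2\to0$. ~$\Box$

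\vskip 0.3cm

We now isolate the part of the transformed sum that contraction does not control.

\begin{lemma}\label{defect}
Let $X_1,\dots,X_n$ be independent with $\|X_i\|\le1$. Put $m_i=\E X_i$ and $\zeta_i=\|X_i\|^\theta-\E\|X_i\|^\theta$. Then
\[
\Big|\,D\Big(\sum_{i=1}^nG(X_i)\Big)-\Big\|\sum_{i=1}^n\zeta_im_i\Big\|_2\,\Big|\le4D\Big(\sum_{i=1}^nX_i\Big).
\]
In the i.i.d. case, $\|\sum_i\zeta_im_i\|_2^2=n\|m_1\|^2\Var(\|X_1\|^\theta)$.
\end{lemma}

\noindent {\it Proof}~~Write $G(X_i)=\|X_i\|^\theta m_i+U_i$, where $U_i=\|X_i\|^\theta(X_i-m_i)$. By (\ref{sym}) and contraction, applied conditionally on the $X_i$,
\[
D\Big(\sum_iU_i\Big)\le2\Big\|\sum_iR_iU_i\Big\|_2\le2\Big\|\sum_iR_i(X_i-m_i)\Big\|_2\le4D\Big(\sum_iX_i\Big).
\]
The first assertion follows by the triangle inequality. The second is immediate, since all the $m_i$ are then equal. ~$\Box$

\vskip 0.3cm

The last two lemmas extend (\ref{N}) from $\rho(h)\le1$ to all scales.

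\begin{lemma}\label{scale}
Suppose that $\B$ has {\rm (N)}. Let $\|x\|=1$ and put $\Delta_i=\|x+h_i\|-1$.

{\bf (i)}~~If $\rho(h)\le1$, then $\sum_i\Delta_i^2\le(\Lambda^2+1)\rho(h)^2$.

{\bf (ii)}~~If $\B$ has equal-norm cotype $q$ and $\max_i\|h_i\|\le1/2$, then $\sum_i\Delta_i^2\le C(\rho(h)^2+\rho(h)^q)$.
\end{lemma}

\noindent {\it Proof}~~We may assume that $s=\rho(h)>0$.

Part {\bf (i)}. Choose $f\in\B^*$ with $\|f\|=f(x)=1$. Since $x+h_i=(1-s)x+s(x+h_i/s)$, convexity gives
\[
f(h_i)\le\Delta_i\le s\big(\|x+h_i/s\|-1\big).
\]
Hence $\sum_i\Delta_i^2\le\sum_if(h_i)^2+s^2\Lambda^2$. Finally, $\sum_if(h_i)^2=\E[f(\sum_iR_ih_i)^2]\le s^2$.

Part {\bf (ii)}. By Part (i) we may assume that $s>1$. Divide the indices into consecutive blocks, closing a block as soon as the value of $\rho$ on it exceeds $1/2$. Adding one vector raises $\rho$ by at most $1/2$. We therefore obtain blocks $J_1,\dots,J_k$ on which $1/2<\rho\le1$, and a possibly empty last block on which $\rho\le1/2$. By (N),
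\[
\sum_i\Delta_i^2\le(k+1)\Lambda^2.
\]
To bound $k$, put $Y_l=\sum_{i\in J_l}R_ih_i$. Kahane's inequality with exponent 4 and the Paley--Zygmund inequality give $\PP(\|Y_l\|\ge1/4)\ge c$. Apply (\ref{count}) to each realization of $(Y_1,\dots,Y_k)$ and use Jensen's inequality. This yields
\[
ck\le\E\,\#\{l:~\|Y_l\|\ge1/4\}\le C\,\E\Big\|\sum_{l=1}^kR_l'Y_l\Big\|^q=C\,\E\Big\|\sum_{l=1}^kY_l\Big\|^q\le Cs^q.
\]
The equality holds because the $Y_l$ are independent and symmetric. The last step uses Kahane's inequality and contraction. Since $s>1$, we get $k+1\le Cs^q$. ~$\Box$

\begin{lemma}\label{homog}
If $\B$ has {\rm (N)} and equal-norm cotype $2\kappa$, then for every $x\in\B$ and every finite family $h$,
\[
\|x\|^2\sum_i\big(\|x+h_i\|^\theta-\|x\|^\theta\big)^2\le C\big(\|x\|^{2\theta}\rho(h)^2+\rho(h)^{2\kappa}\big).
\]
\end{lemma}

\noindent {\it Proof}~~The case $x=0$ is trivial. Both sides are homogeneous of degree $2\kappa$ in $(x,h)$, so let $\|x\|=1$. If $\|h_i\|\le1/2$, then $|\|x+h_i\|^\theta-1|\le C|\Delta_i|$, and Lemma \ref{scale} (ii) bounds the sum over these indices. If $\|h_i\|>1/2$, then $|\|x+h_i\|^\theta-1|\le(3\|h_i\|)^\theta$. By (\ref{count}) and $2\kappa-2\theta=2$,
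\[
\sum_{i:\,\|h_i\|>1/2}\|h_i\|^{2\theta}\le\sum_{j=0}^\infty2^{2\theta j}\,\#\{i:~\|h_i\|>2^{j-1}\}\le C\rho(h)^{2\kappa}\sum_{j=0}^\infty4^{-j}.
\]
Adding the two contributions proves the lemma. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T1}}~~``(iii) $\Rightarrow$ (ii)''. Put $X_i=T_i/a_n$, $m=\E X_1$, $\eta_i=X_i-m$, and $Z=\sum_iR_i\eta_i$. Then $\|m\|\le1$, $\|\eta_i\|\le2$, and $\|Z\|_2\le2\sigma$ by (\ref{sym}). Apply Lemma \ref{homog} to $x=m$ and each realization of $(\eta_i)$. Taking expectations and using Jensen's inequality, we get
\[
n\|m\|^2\Var(\|X_1\|^\theta)\le\|m\|^2\,\E\sum_{i=1}^n\big(\|m+\eta_i\|^\theta-\|m\|^\theta\big)^2\le C\big(\E\|Z\|^2+\E\|Z\|^{2\kappa}\big).
\]
By L\'evy's inequality,
\[
\E\max_i\|\eta_i\|^{2\kappa}\le2^{2\theta}\,\E\max_i\|\eta_i\|^2\le C\sigma^2.
\]
In Lemma \ref{known} (iv) with $q=2\kappa$, Chebyshev's inequality gives $t_0\le C\sigma$. Hence $\E\|Z\|^{2\kappa}\le C(\sigma^2+\sigma^{2\kappa})$. Since $V_i/b_n=G(X_i)$, statement (ii) follows from Lemma \ref{defect}.

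\vskip 0.2cm

``(ii) $\Rightarrow$ (i)''. Replace $V_{n,i}$ by $V_{n,i}I\{\|V_{n,i}\|\le b_n\}$, and $T_{n,i}$ accordingly. With probability tending to one, this changes no term of the $n$th row. Now apply Lemma \ref{const} and (ii).

\vskip 0.2cm

``(i) $\Rightarrow$ (iii)''. We first show that there are $M$ and $n_0$ such that, for $n\ge n_0$ and all i.i.d. $X_1,\dots,X_n$ in the unit ball,
\begin{equation}\label{unif}
D\Big(\sum_{i=1}^nX_i\Big)\le1\quad\mbox{implies}\quad D\Big(\sum_{i=1}^nG(X_i)\Big)\le M.
\end{equation}
Suppose not. Then there are $n_1<n_2<\cdots$ and i.i.d. variables $X_i^{(k)}$, $i\le n_k$, in the unit ball with
\[
D\Big(\sum_iX_i^{(k)}\Big)\le1\qquad\mbox{and}\qquad M_k:=D\Big(\sum_iG(X_i^{(k)})\Big)>k.
\]
Set $T_{n_k,i}=a_{n_k}M_k^{-1/\kappa}X_i^{(k)}$, and let all other rows be zero. Then $\|V_{n_k,i}\|\le b_{n_k}/M_k$ and $D(\sum_iT_{n,i}/a_n)\to0$, whereas $D(\sum_iV_{n_k,i}/b_{n_k})=1$. By Lemma \ref{const}, this contradicts (i). So (\ref{unif}) holds.

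We next test (\ref{unif}) on variables which rarely leave their mean. Fix a unit vector $x$ and a family $h=(h_1,\dots,h_N)$. Let $\xi_1,\dots,\xi_N$ be independent, each distributed as the difference of two independent Poisson variables of mean $1/2$. Put
\[
\pi(h)=\Big\|\sum_{j=1}^N\xi_jh_j\Big\|_2,\qquad \mu=\frac1{1+\rho(h)+\pi(h)}.
\]
For $n\ge N$, define $\eta$ as follows. Each pair $(j,\epsilon)\in\{1,\dots,N\}\times\{-1,1\}$ is chosen with probability $1/(2n)$, in which case $\eta=\epsilon h_j$. With the remaining probability, $\eta=0$. Let $\eta_1,\dots,\eta_n$ be independent copies of $\eta$, and let $X_i=\mu(x+\eta_i)$. Then $\|X_i\|\le1$ and $\E X_i=\mu x$.

As $n\to\infty$, the numbers of occurrences of the $2N$ pairs converge jointly in distribution to independent Poisson variables of mean $1/2$, and their fourth moments stay bounded. Hence $D(\sum_iX_i)\to\mu\pi(h)<1$. By (\ref{unif}) and Lemma \ref{defect}, for all large $n$,
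\[
\mu^{2\kappa}\,n\Var(\|x+\eta\|^\theta)\le(M+4)^2.
\]
Also $n\Var(\|x+\eta\|^\theta)\to\frac12\sum_{j,\epsilon}(\|x+\epsilon h_j\|^\theta-1)^2$. Therefore
\begin{equation}\label{pois}
\sum_{j=1}^N\big(\|x+h_j\|^\theta-1\big)^2\le C\big(1+\rho(h)+\pi(h)\big)^{2\kappa}.
\end{equation}

It remains to remove $\pi(h)$. Let $e=(e_1,\dots,e_N)$ consist of unit vectors, and take $h_j=3e_j$. Since $\|x+3e_j\|\ge2$ and $\rho(e)\ge1$, (\ref{pois}) gives
\begin{equation}\label{unit}
N^{1/(2\kappa)}\le C\big(\rho(e)+\pi(e)\big).
\end{equation}
By symmetry of the $\xi_j$ and contraction,
\[
\pi(e)\le\big(\E\max_j\xi_j^2\big)^{1/2}\rho(e)\le\big(N\,\E|\xi_1|^{4\kappa}\big)^{1/(4\kappa)}\rho(e).
\]
Inserting this in (\ref{unit}) gives $N^{1/(4\kappa)}\le C\rho(e)$. Thus $\B$ has equal-norm cotype $4\kappa$, and hence cotype $5\kappa$. By Lemma \ref{known} (v), $\pi(h)\le C\rho(h)$ for all $h$.

Now (\ref{unit}) says that $\B$ has equal-norm cotype $2\kappa$. Moreover, the right side of (\ref{pois}) is bounded when $\rho(h)\le1$. In that case $\|x+h_j\|\le2$, and since $|u-1|\le C|u^\theta-1|$ on $[0,2]$, property (N) follows. ~$\Box$

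\begin{remark}
The proof of (\ref{unif}) uses only arrays with $\|V_{n,i}\|\le\epsilon_nb_n$, where $\epsilon_n\to0$. So when (iii) fails, the comparison fails even for uniformly negligible summands.
\end{remark}

\section{Proofs of Theorems 1.2--1.4}

For $s,u\in[0,1]$, the identity $s(u^\theta-s^\theta)=(u^\kappa-s^\kappa)-u^\theta(u-s)$ gives
\begin{equation}\label{elem}
s|u^\theta-s^\theta|\le(\kappa+1)|u-s|.
\end{equation}
In particular, $G$ is $(\kappa+2)$-Lipschitz on the unit ball. We need one more lemma. It says that, at a suitable base point, $G$ turns a small fluctuation in one direction into a comparable fluctuation in any other.

\begin{lemma}\label{two}
There are constants $c_\kappa,C_\kappa>0$ with the following property. If $0<\|h\|=\|y\|\le1/8$, then there is $m\in\B$ such that $\|m\pm h\|\le1$ and
\[
\frac{G(m+h)-G(m-h)}2=\alpha h+\tau y,\qquad 0\le\alpha\le C_\kappa,\quad \tau\ge c_\kappa.
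\]
\end{lemma}

\noindent {\it Proof}~~Put $\lambda=\|h\|$, $m=(h/2+y/8)/\lambda$, and $\nu(t)=\|th+y/8\|/\lambda$ for $t\ge0$. The function $\nu$ is convex and 1-Lipschitz, and $|\nu(t)-t|\le1/8$. Since $\nu(0)=1/8$ and $\nu(3/8)\ge1/4$, its difference quotients on $[3/8,\infty)$ are at least $1/3$. Hence the numbers $u_\pm=\|m\pm h\|=\nu(1/2\pm\lambda)$ lie in $[1/4,3/4]$ and satisfy
\[
2\lambda/3\le u_+-u_-\le2\lambda.
\]
It follows that $\gamma=(u_+^\theta-u_-^\theta)/(2\lambda)$ lies between two positive constants depending only on $\kappa$. Finally,
\[
\frac{G(m+h)-G(m-h)}2=\frac{u_+^\theta+u_-^\theta}2\,h+\gamma\lambda m=\frac{u_+^\theta+u_-^\theta+\gamma}2\,h+\frac\gamma8\,y,
\]
which has the required form. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T2}}~~Suppose that $\B$ has cotype 2. Let $V_1,\dots,V_n$ be independent with $\|V_i\|\le b_n$, put $X_i=T_i/a_n$, and use the notation of Lemma \ref{defect}. By (\ref{elem}), cotype 2, and (\ref{sym}),
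\begin{equation}\label{cot}
\sum_i\|m_i\|^2\E\zeta_i^2\le\sum_i\|m_i\|^2\,\E\big(\|X_i\|^\theta-\|m_i\|^\theta\big)^2\le C\sum_i\E\|X_i-m_i\|^2\le CD\Big(\sum_iX_i\Big)^2.
\end{equation}
In the i.i.d. case the left side equals $\|\sum_i\zeta_im_i\|_2^2$, so Lemma \ref{defect} gives (\ref{lin}).

Conversely, assume (\ref{lin}) for i.i.d. summands. Let $x_1,\dots,x_N$ be nonzero with $\sum_j\|x_j\|^2=1$. Let $\eta$ equal $0$ with probability $1/2$, and $\epsilon\,3x_j/\|x_j\|$ with probability $\|x_j\|^2/4$ for each $j$ and $\epsilon=\pm1$. Fix a unit vector $x$, and let the $X_i$ be independent copies of $(x+\eta)/4$.

The norm $\|X_1\|$ equals $1/4$ with probability $1/2$ and otherwise lies in $[1/2,1]$. So $\Var(\|X_1\|^\theta)\ge c$, while $\|\E X_1\|=1/4$. Lemma \ref{defect} and (\ref{lin}), with $T_i=a_nX_i$, give
\[
c\sqrt n\le(K+4)D\Big(\sum_{i=1}^nX_i\Big).
\]
The covariance of $\eta$ is $\frac92\sum_jx_j\otimes x_j$. Divide by $\sqrt n$ and apply the finite dimensional central limit theorem, with convergence of moments. We obtain $\|\sum_jg_jx_j\|_2\ge c/(K+4)$, where the $g_j$ are independent standard normal variables. Thus $\B$ has Gaussian cotype 2, which is equivalent to cotype 2 (Ledoux and Talagrand (1991, Section 9.2)). ~$\Box$

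\vskip 0.3cm

The next two proofs share a construction. Suppose that for each $k\ge1$ we are given families $h^k$ and $y^k$ of length $N_k$, with $0<\|h_j^k\|=\|y_j^k\|\le1/8$. Let $m_j^k,\alpha_j^k,\tau_j^k$ be given by Lemma \ref{two}. Choose integers $n_k\ge N_k$ with $n_{k+1}\ge2n_k$, and define
\[
T_{n_k+j}=a_{n_k}\big(m_j^k+R_{n_k+j}h_j^k\big),\qquad 1\le j\le N_k.
\]
Let $T_i=0$ for all other $i$. The variables $V_i=G(T_i)$ are independent and $\|V_i\|\le b_i$. Hence the conditions on large summands in Theorems \ref{T3} (i) and \ref{T4} (i) hold. On the block $I_k=\{n_k+1,\dots,2n_k\}$ we have
\begin{align}
\frac1{a_{n_k}}\sum_{i\in I_k}(T_i-\E T_i)&=\sum_{j=1}^{N_k}R_{n_k+j}h_j^k,\nonumber\\
\frac1{b_{n_k}}\sum_{i\in I_k}(V_i-\E V_i)&=\sum_{j=1}^{N_k}R_{n_k+j}\big(\alpha_j^kh_j^k+\tau_j^ky_j^k\big).\label{block}
\end{align}
Moreover,
\begin{equation}\label{toep}
\frac1{a_{n_k}}\sum_{l=1}^ka_{n_l}\epsilon_l\le\sum_{l=1}^k2^{-\beta(k-l)}\epsilon_l\to0\qquad\mbox{whenever}\quad0\le\epsilon_k\to0.
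\end{equation}

\vskip 0.2cm

\noindent {\it Proof of Theorem \ref{T3}}~~If (iii) holds, then $\B$ has type 2 and cotype 2. Type 2 and (\ref{sym}) give $\|\sum_i\zeta_im_i\|_2^2\le C\sum_i\|m_i\|^2\E\zeta_i^2$, so (ii) follows from (\ref{cot}) and Lemma \ref{defect}. Statement (ii) implies (i) by truncation and Lemma \ref{const}, as in Theorem \ref{T1}.

Suppose now that (iii) fails. By Kwapie\'n (1972), a space of type 2 and cotype 2 is isomorphic to a Hilbert space, so $\B$ lacks one of these properties. Fix a unit vector $u$. If type 2 fails, consider pairs of families with $h_j=\|y_j\|u$. If cotype 2 fails, consider pairs with $y_j=\|h_j\|u$. In either case $\rho(y)/\rho(h)$ is unbounded. After discarding zero vectors and rescaling, we obtain families with
\[
\|h_j^k\|=\|y_j^k\|>0,\qquad\rho(y^k)=1,\qquad\rho(h^k)\le\frac1{8k}.
\]
Use these in the construction. For $n_k<n\le n_{k+1}$, (\ref{toep}) gives
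\[
D\Big(\frac1{a_n}\sum_{i=1}^nT_i\Big)\le\frac1{a_{n_k}}\sum_{l=1}^ka_{n_l}\rho(h^l)\to0.
\]
On the other hand, Jensen's inequality, (\ref{block}), and contraction give
\[
D\Big(\frac1{b_{2n_k}}\sum_{i=1}^{2n_k}V_i\Big)\ge D\Big(\frac1{b_{2n_k}}\sum_{i\in I_k}V_i\Big)\ge2^{-\kappa\beta}\Big(c_\kappa-\frac{C_\kappa}{8k}\Big).
\]
By Lemma \ref{const}, (i) fails. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{T4}}~~Plainly (ii) implies (iii). We show that (iv) implies (ii) and (i), and that (i) and (iii) both fail if (iv) does.

Let $\dim\B=d<\infty$. Take an Auerbach basis, that is, a basis of unit vectors $u_1,\dots,u_d$ whose coordinate functionals $f_1,\dots,f_d$ have norm one. Put $L=\kappa+2$. Given $x_i,z_i$ in the unit ball, let $h_i=x_i-z_i$. Since $G$ is $L$-Lipschitz there, we can write $G(x_i)-G(z_i)=A_ih_i$, with $A_i$ linear and $\|A_i\|\le L$. From $A_ih_i=\sum_{k,l}f_k(A_iu_l)f_l(h_i)u_k$ we get
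\[
\Big\|\sum_iR_iA_ih_i\Big\|\le\sum_{k,l=1}^d\Big\|\sum_iR_if_k(A_iu_l)h_i\Big\|.
\]
Hence, by contraction,
\[
\PP\Big(\Big\|\sum_iR_i\big(G(x_i)-G(z_i)\big)\Big\|>Ld^2t\Big)\le2d^2\,\PP\Big(\Big\|\sum_iR_i(x_i-z_i)\Big\|>t\Big).
\]
Apply this conditionally to $x_i=T_i/a_n$ and $z_i=T_i'/a_n$, on the event that all these vectors lie in the unit ball. Since $V_i-V_i'$ and $T_i-T_i'$ are symmetric, we obtain
\begin{equation}\label{fd}
\PP\Big(\Big\|\sum_{i=1}^n(V_i-V_i')\Big\|>Ld^2tb_n\Big)\le2d^2\,\PP\Big(\Big\|\sum_{i=1}^n(T_i-T_i')\Big\|>ta_n\Big)+2\sum_{i=1}^n\PP(\|V_i\|>b_n).
\end{equation}
As $Q(Z,t)\le\PP(\|Z-Z'\|>t)\le2Q(Z,t/2)$, statement (ii) follows with $K=2Ld^2$.

To prove (i), we may assume by the Borel--Cantelli lemma that $\|V_i\|\le b_i$ for all $i$. The hypothesis gives $\sum_{i\le n}(T_i-T_i')/a_n\to0$ almost surely. The sums over the blocks $J_k=\{i:~2^{k-1}<i\le2^k\}$ are independent, so
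\[
\sum_{k=1}^\infty\PP\Big(\Big\|\sum_{i\in J_k}(T_i-T_i')\Big\|>\epsilon a_{2^k}\Big)<\infty\qquad\mbox{for all}~\epsilon>0.
\]
Apply (\ref{fd}) with $n=2^k$ and with the summands outside $J_k$ replaced by zero. It shows that the same series converges with $V_i-V_i'$ and $b_{2^k}$ in place of $T_i-T_i'$ and $a_{2^k}$. By L\'evy's inequality and the Borel--Cantelli lemma, the largest norm of a partial sum of the $V_i-V_i'$ within $J_k$ is almost surely $o(b_{2^k})$. Since $b_{2^k}=2^{\kappa\beta k}$, summing over blocks gives $\sum_{i\le n}(V_i-V_i')/b_n\to0$ almost surely. By Fubini's theorem, almost every realization of $\{V_i'\}$ supplies the required centering constants.

Now let $\dim\B=\infty$. Choose $u\in\B$ and $f\in\B^*$ with $\|u\|=\|f\|=f(u)=1$. By the theorem of Dvoretzky (1961), $\ker f$ contains a 2-isomorphic copy of $\ell_2^N$ for every $N$. Hence there are unit vectors $e_1^N,\dots,e_N^N\in\ker f$ with
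\begin{equation}\label{dv}
\Big\|\sum_{j=1}^Nt_je_j^N\Big\|\le2\Big(\sum_{j=1}^Nt_j^2\Big)^{1/2}\qquad\mbox{for all real}~t_j.
\end{equation}

To see that (i) fails, choose integers $N_k\ge8$ with $N_k\to\infty$ and $\sum_k2^{-N_k}=\infty$. Use the construction with $h_j^k=e_j^{N_k}/N_k$ and $y_j^k=u/N_k$. By (\ref{dv}) and (\ref{toep}) with $\epsilon_k=2N_k^{-1/2}$, we have $\sum_{i\le n}(T_i-\E T_i)/a_n\to0$ at every sample point. By (\ref{block}),
\[
W_k:=\frac1{b_{n_k}}f\Big(\sum_{i\in I_k}(V_i-\E V_i)\Big)=\frac1{N_k}\sum_{j=1}^{N_k}R_{n_k+j}\tau_j^k.
\]
Each of the events $\{W_k\ge c_\kappa\}$ and $\{W_k\le-c_\kappa\}$ has probability at least $2^{-N_k}$, and the $W_k$ are independent. So for any real constants $w_k$, almost surely $|W_k-w_k|\ge c_\kappa$ infinitely often. If $\sum_{i\le n}V_i/b_n$ were asymptotically constant almost surely, then its values at $n_k$ and $2n_k$ would show the same for $W_k$. Thus (i) fails.

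To see that (iii) fails, let $X_i=(u+3\chi_ie_{j_i}^N)/4$. Here the $\chi_i$ are uniform on $\{0,1\}$, the $j_i$ are uniform on $\{1,\dots,N\}$, and all are independent. Then $\|X_i\|\le1$. If $j_1,\dots,j_n$ are distinct, (\ref{dv}) gives $\|\sum_{i\le n}X_i-nu/4\|\le2\sqrt n$. Hence
\[
Q\Big(\sum_{i=1}^nX_i,\,2\sqrt n\Big)\le\frac{n^2}N.
\]
Next, $f(G(X_i))=\|X_i\|^\theta/4$ equals $4^{-\theta}/4$ if $\chi_i=0$, and is at least $2^{-\theta}/4$ if $\chi_i=1$. Let $\delta=(2^{-\theta}-4^{-\theta})/4$. The values of $\sum_{i\le n}G(X_i)$ when all $\chi_i=0$ and when all $\chi_i=1$ are at least $\delta n$ apart. Therefore
\[
Q\Big(\sum_{i=1}^nG(X_i),\,\frac{\delta n}3\Big)\ge2^{-n}.
\]
Given $K$, choose $n$ with $2K\sqrt n\le\delta n/3$, and then $N>Kn^22^n$. Inequality (\ref{tail}) fails for $T_i=a_nX_i$ and $t=2\sqrt n$. ~$\Box$

\section{An application}

Say that a norm has the {\it $\kappa$-comparison property} if statement (i) of Theorem \ref{T1} holds for it. By that theorem, the property does not depend on $\beta$. It can depend on the choice among equivalent norms, because the map $G$ changes with the norm. We now decide it for mixed norm spaces. In this section each $L_p$ stands for either $\ell_p$ or $L_p[0,1]$.

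\begin{theorem}\label{mixed}
{\rm (Comparison of weak laws in mixed norm spaces).} Let $1\le p_1,\dots,p_k<\infty$, let $\B=L_{p_1}(L_{p_2}(\cdots L_{p_k}))$, and put $p_0=\kappa$. The following three statements are equivalent.

{\bf (i)}~~The usual norm of $\B$ has the $\kappa$-comparison property.

{\bf (ii)}~~Some equivalent norm on $\B$ has the $\kappa$-comparison property.

{\bf (iii)}~~$p_j\le2p_i$ whenever $0\le i<j\le k$.
\end{theorem}

\begin{remark}
Thus $L_p$ has the $\kappa$-comparison property exactly when $p\le2\kappa$. For every $\kappa\ge2$, the space $\ell_2(\ell_p)$ has it exactly when $p\le4$. The order of the exponents matters: $\ell_5(\ell_2)$ has the property for all $\kappa\ge5/2$, while $\ell_2(\ell_5)$, which has the same type and cotype, has it for no $\kappa>1$ in any equivalent norm. The lemmas below also show that neither condition in Theorem \ref{T1} (iii) implies the other. Indeed, $\ell_p$ with $p>2\kappa$ satisfies only (N), and $\ell_1(\ell_p)$ with $2<p\le2\kappa$ satisfies only the cotype condition.
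\end{remark}

Two further statements on the role of the norm follow directly from Theorem \ref{T1}.

\begin{corollary}
Every equivalent norm on $\B$ has the $\kappa$-comparison property if and only if $\B$ has cotype 2.
\end{corollary}

\noindent {\it Proof}~~Cotype 2 implies both conditions of Theorem \ref{T1} (iii) in every equivalent norm. Conversely, write $\B=\mathbb Ru\oplus H$ with $H$ a closed hyperplane, and give $tu+h$ the norm $|t|+\|h\|$. Taking $x=u$ and $h_i\in H$ in (\ref{N}) shows that $H$ has cotype 2. Hence so does $\B$. ~$\Box$

\begin{corollary}
Let $1<\kappa<r\le2$, and suppose that the norm is uniformly smooth of power type $r$, that is, $\|x+h\|+\|x-h\|-2\le C\|h\|^r$ for all $h$ and all unit vectors $x$. Then it has the $\kappa$-comparison property if and only if $\B$ has equal-norm cotype $2\kappa$.
\end{corollary}

\noindent {\it Proof}~~We need only show that equal-norm cotype $2\kappa$ implies (N). Let $\|x\|=\|f\|=f(x)=1$. Since $\|x\pm h_i\|\ge1\pm f(h_i)$,
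\[
f(h_i)\le\|x+h_i\|-1\le f(h_i)+C\|h_i\|^r.
\]
Now $\sum_if(h_i)^2\le\rho(h)^2$, and $\B$ has cotype $2r$ by (\ref{count}). Hence (N) holds. ~$\Box$

\vskip 0.3cm

The proof of Theorem \ref{mixed} rests on two lemmas about property (N).

\begin{lemma}\label{Lr}
Let $1\le r<\infty$. If a Banach space $E$ has {\rm (N)} and cotype $2r$, then $L_r(E)$ has {\rm (N)}.
\end{lemma}

\noindent {\it Proof}~~We claim that, for every $x\in E$ and every finite family $h$ in $E$,
\begin{equation}\label{point}
\Big(\sum_i\big(\|x+h_i\|^r-\|x\|^r\big)^2\Big)^{1/2}\le C\big(\|x\|^r+\rho(h)^r\big).
\end{equation}
For $x=0$ this is the cotype inequality. Otherwise we may take $\|x\|=1$. By Lemma \ref{scale} (ii), the indices with $\|h_i\|\le1/2$ contribute at most $C(1+\rho(h)^{2r})$ to the sum of squares. The others contribute at most $\sum_i(3\|h_i\|)^{2r}\le C\rho(h)^{2r}$. This proves (\ref{point}).

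Now let $x$ and $h_i$ belong to $L_r(E)$, with $\|x\|=1$ and $\rho(h)\le1$. We use $|u-1|\le|u^r-1|$ for $u\ge0$, then Minkowski's integral inequality, and then (\ref{point}):
\begin{align*}
\Big(\sum_i\big(\|x+h_i\|-1\big)^2\Big)^{1/2}
&\le\Big(\sum_i\Big(\int\big(\|x(s)+h_i(s)\|^r-\|x(s)\|^r\big)\,ds\Big)^2\Big)^{1/2}\\
&\le C\int\big(\|x(s)\|^r+\rho(h(s))^r\big)\,ds.
\end{align*}
By Kahane's inequality in $E$, Fubini's theorem, and Kahane's inequality in $L_r(E)$,
\[
\int\rho(h(s))^r\,ds\le C\,\E\Big\|\sum_iR_ih_i\Big\|^r\le C\rho(h)^r\le C.
\]
Thus $L_r(E)$ has (N). ~$\Box$

\begin{lemma}\label{noren}
If $1\le r<\infty$ and $2r<p<\infty$, then no equivalent norm on $\ell_r(\ell_p)$ has {\rm (N)}.
\end{lemma}

\noindent {\it Proof}~~Suppose that an equivalent norm $|\cdot|$ has (N). After rescaling, $\delta\|x\|\le|x|\le\|x\|$ for some $\delta>0$. Let $e_{l,i}$ be the $i$th unit vector in the $l$th copy of $\ell_p$. Fix an integer $m\ge1$ and put
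\[
h_{l,i}=m^{-2/p}e_{l,i},\qquad1\le l\le m,\quad1\le i\le m^2.
\]
For each $l$ we have $|\sum_iR_ih_{l,i}|\le1$. Let $A=(\Lambda^2+1)^{1/2}$, with $\Lambda$ computed in the norm $|\cdot|$. If $|x|\ge1$, then Lemma \ref{scale} (i), applied to $x/|x|$ and $(h_{l,i}/|x|)_i$, gives
\[
\sum_{i=1}^{m^2}\big(|x+h_{l,i}|-|x|\big)^2\le A^2.
\]
So $|x+h_{l,i}|\le|x|+A/m$ for some $i$. If $|x|<1$, then $|x+h_{l,i}|\le2$ for every $i$. Starting from $x_0=0$, we can therefore choose $x_l=x_{l-1}+h_{l,i_l}$ successively so that $|x_l|\le2+Al/m$. The $m$ steps lie in different copies of $\ell_p$, and hence
\[
\delta\,m^{1/r-2/p}=\delta\|x_m\|\le|x_m|\le2+A.
\]
Since $p>2r$, this is false for large $m$. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem \ref{mixed}}~~Assume (iii). Put $E_{k+1}=\mathbb R$ and $E_i=L_{p_i}(E_{i+1})$ for $1\le i\le k$, so that $E_1=\B$. If $E$ has cotype $q$, then $L_r(E)$ has cotype $\max\{r,q\}$ (Diestel, Jarchow, and Tonge (1995, Theorem 11.12)). So for $0\le i\le k$, the space $E_{i+1}$ has cotype $\max\{2,p_{i+1},\dots,p_k\}$, and hence cotype $2p_i$. The real line has (N), and Lemma \ref{Lr} gives (N) for $E_k,\dots,E_1$ in turn. The case $i=0$ shows that $\B$ has cotype $2\kappa$. Theorem \ref{T1} now yields (i), and (i) trivially implies (ii).

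Assume (ii). By Theorem \ref{T1}, $\B$ has equal-norm cotype $2\kappa$ and an equivalent norm with (N). Both properties pass to subspaces. Since $\B$ contains $\ell_{p_j}$, the first gives $N^{1/(2\kappa)}\le CN^{1/p_j}$ for all $N$, so $p_j\le2p_0$. For $1\le i<j\le k$, $\B$ contains $\ell_{p_i}(\ell_{p_j})$, so the second and Lemma \ref{noren} give $p_j\le2p_i$. This proves (iii). ~$\Box$

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Arendt, W., and Bu, S. 2002. The operator-valued Marcinkiewicz multiplier theorem and maximal regularity. {\it Math. Z.} {\bf 240}:311-343.

\item de Figueiredo, D. G., and Karlovitz, L. A. 1967. On the radial projection in normed spaces. {\it Bull. Amer. Math. Soc.} {\bf 73}:364-368.

\item Diestel, J., Jarchow, H., and Tonge, A. 1995. {\it Absolutely Summing Operators.} Cambridge Univ. Press, Cambridge.

\item Dvoretzky, A. 1961. Some results on convex bodies and Banach spaces. In {\it Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960)}, 123-160.

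\item Kwapie\'n, S. 1972. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. {\it Studia Math.} {\bf 44}:583-595.

\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.} Springer-Verlag, Berlin.

\item Li, D., and Liang, H.-Y. 2015. A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017. A probability inequality for sums of independent Banach space valued random variables. arXiv:1703.07868.

\item Maurey, B., and Pisier, G. 1976. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. {\it Studia Math.} {\bf 58}:45-90.

\item Tzafriri, L. 1979. On the type and cotype of Banach spaces. {\it Israel J. Math.} {\bf 32}:32-38.

\item van Neerven, J., and Veraar, M. 2005. On the action of Lipschitz functions on vector-valued random sums. {\it Arch. Math.} {\bf 85}:544-553. arXiv:math/0504452.

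\end{enumerate}

\end{document}
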